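\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\CF}{\mathcal{C}(F)}
\newcommand{\lstar}{\mathrm{star}^{-}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\relint}{relint}

\title{Relatively Perfect Discrete Gradient Vector Fields of ReLU Neural Networks with Flat Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\newpage

\section{Introduction}

A ReLU neural network $F:\R^{n_0}\to\R$ classifies an input by comparing its output with a threshold. The regions it can express are therefore its sublevel sets, and their Betti numbers give one way of comparing architectures \cite{EG,GLM}. These sets are described by the canonical polyhedral complex $\CF$, which may be far larger than their homology. A discrete gradient vector field simplifies the complex by discarding cells in pairs. A \emph{relatively perfect} one discards as many as homology allows at every threshold simultaneously.

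Brooks and Masden \cite[Theorem 3]{BM} constructed such a field for every generic, supertransversal network that is injective on vertices and constant on no cell of positive dimension. Cells on which $F$ is constant, called \emph{flat cells}, cannot be perturbed away. A random network with $n_1$ neurons in its first layer avoids positive-dimensional flat cells with probability at most
\begin{equation}\label{eq:old}
2^{-n_1}\sum_{k>n_0}\binom{n_1}{k}
\end{equation}
by \cite[Theorem 2 and its proof]{GLM}. This is zero when $n_1\le n_0$, and exponentially small when $n_1\le(2-\epsilon)n_0$. Brooks and Masden leave networks with flat cells as an open problem. We extend their theorem to these networks and identify where the extension must stop.

\subsection{Contributions and Related Work}

Our main result, Theorem \ref{thm:main}, applies to every generic, supertransversal network, and so to almost every network of every architecture. To each connected component of flat cells that can affect the topology, it assigns an index and a set of cells called its \emph{core}. The relative homology of the sublevel sets is the homology of the cores, shifted by their indices. Any gradients on the cores extend to a global gradient with no further critical cells. In particular, \emph{a relatively perfect gradient exists whenever all flat cells have dimension at most two}, in any input dimension and at any depth. The theorem of \cite{BM} is contained in the case of dimension zero. The bound two is sharp (Theorem \ref{thm:sharp}).

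Theorem \ref{thm:random} treats flat cells of arbitrary dimension in random networks. With one hidden layer, an explicit gradient is relatively perfect with probability at least $1-(2\pi n_1)^{-1/2}$, whatever the input dimension. A similar bound holds at any depth when the layers narrow quickly enough. For the architecture $(784,300,100,1)$, the hypotheses of \cite{BM} hold with probability zero, while our construction fails with probability below $10^{-22}$.

Our results also decide, with one exception, the pairs $(n_0,m)$ for which almost every network with $n_0$ inputs and $m$ hidden layers, of any widths, has a relatively perfect gradient:
\begin{center}
\begin{tabular}{c|cccc}
 & $n_0\le2$ & $n_0=3$ & $n_0=4$ & $n_0\ge5$\\ \hline
$m=1$ & yes & yes & not settled & no\\
$m\ge2$ & yes & no & no & no
\end{tabular}
\end{center}
Here gradients are required to respect the sublevel filtration; see Remark \ref{rem:levels}.

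Relative perfectness is due to Fugacci, Landi and Varl\i\ \cite{FLV}, who obtained it for functions injective on the vertices of a combinatorial manifold of dimension at most three. The complex $\CF$ comes from \cite{GL}, and its description by sign sequences from \cite{Masden}. Grigsby, Lindsey and Masden \cite{GLM} studied the local homology of a flat component and showed that its rank can be arbitrarily large. Our formula for it is a piecewise linear analogue of Bott's formula for a critical manifold \cite{Bott}. We reuse the vertex pairing of \cite{BM}, the spanning tree method for surfaces \cite{LLT}, and the sign symmetry behind Wendel's theorem \cite{Wendel}.

\subsection{Outline}

Sections \ref{sec:morse} and \ref{sec:signs} collect the tools we need. Section \ref{sec:main} proves the main theorem, and then turns to random networks and to counterexamples. Section \ref{sec:comp} explains how the pairings can be computed, and Section \ref{sec:conc} records what remains open.

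\section{Background: Polyhedra and Discrete Morse Theory}\label{sec:morse}

\subsection{Polyhedral conventions}

Our complexes are finite. Their cells are nonempty closed convex polyhedra that contain no line but may be unbounded. We write $C\le D$ when $C$ is a face of $D$. We use three standard facts.
\begin{enumerate}
\item[(P1)] The vertices of a cell are connected by its bounded edges. Its recession cone is generated by the directions of its unbounded edges.
\item[(P2)] Let $T\le C$, and let $T_1,\dots,T_r$ be the faces of $C$ having $T$ as a facet. If $x\in T$ and $x_i\in\relint T_i$, then $C\subset\operatorname{aff}T+\sum_i\R_{\ge0}(x_i-x)$.
\item[(P3)] Orienting the cells gives an incidence number $[D:C]=\pm1$ for each facet $C$ of $D$. A codimension-two face $E$ of $D$ lies in two facets $C,C'$, and $[D:C][C:E]+[D:C'][C':E]=0$.
\end{enumerate}
A set $X$ of cells is \textbf{locally closed} if it is a difference of two subcomplexes. The incidence numbers then make $X$ the basis of a chain complex over $\Z$. We denote its homology by $H_*(X)$.

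\subsection{Discrete gradient vector fields}

\begin{definition}[Gradient, Perfect Gradient, cf.\ \cite{Forman,FLV}]
Let $V$ be a set of disjoint pairs $(C,D)$ in a locally closed set $X$, with $C$ a facet of $D$. A \textbf{$V$-path} is a sequence of pairs $(C_i,D_i)\in V$ in which $C_{i+1}\ne C_i$ is a facet of $D_i$. We call $V$ a \textbf{gradient} if no $V$-path returns to its first pair. Unpaired cells are \textbf{critical}. A gradient is \textbf{perfect} if it has exactly $\rk H_i(X)$ critical $i$-cells for every $i$.
\end{definition}

Suppose $X=\mathcal K\setminus\mathcal L$ for complexes $\mathcal L\subset\mathcal K$ of bounded cells. Forman's theorem says that $|\mathcal K|$ is obtained from $|\mathcal L|$, up to homotopy, by attaching an $i$-cell for each critical $i$-cell \cite{Forman,Kozlov}. This gives the \emph{Morse inequalities}: over any field, the number of critical $i$-cells is at least the $i$th Betti number of $X$. It follows that $X$ has no perfect gradient if $H_*(X)$ has torsion. Forman's theorem also shows that a gradient with at most one critical cell is perfect.

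\begin{lemma}[Patchwork lemma, {\cite[Chapter 11]{Kozlov}}]\label{lem:patch}
If $\phi$ is an order-preserving map from $X$ to a poset, then any union of gradients on the fibers of $\phi$ is a gradient on $X$.
\end{lemma}

\begin{proof}
The map $\phi$ weakly decreases along a $V$-path, so a closed path would lie in one fiber.
\end{proof}

In particular, gradients on a downward closed subset of $X$ and on its complement can be combined. We also need the following relative form of the construction in \cite{LLT}.

\begin{lemma}[Surface lemma]\label{lem:surface}
Let $X$ be a locally closed set of cells of dimension at most two. Suppose that each edge of $X$ lies in at most two $2$-cells of $X$, and that the $2$-cells can be oriented so that the incidence numbers are opposite whenever there are two. Then $X$ has a perfect gradient.
\end{lemma}

\begin{proof}
Form a graph whose nodes are the $2$-cells and one extra node $o$. Each edge of $X$ joins its two cofaces, with $o$ replacing any missing coface. The matrix of $\partial_2$ is the signed incidence matrix of this graph with the node $o$ omitted. Its rank is thus the number of edges in a spanning forest.

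Choose a spanning forest and root each tree, at $o$ when possible. Pair every non-root node with the edge leading toward its root. The resulting $V$-paths move away from the roots, so none is closed. The submatrix of $\partial_2$ on the paired cells is triangular with diagonal entries $\pm1$. Hence every $1$-chain differs by a boundary from a chain of unpaired edges, and restricting $\partial_1$ to the unpaired edges does not lower its rank.

Repeat the construction in the graph formed by the vertices of $X$ and the unpaired edges, with $o$ replacing any missing endpoint. Here $V$-paths move toward the roots. For $i=1,2$ we have made $\rk\partial_i$ pairs between dimensions $i-1$ and $i$. This leaves $\rk H_i(X)$ critical cells in each dimension $i$.
\end{proof}

\section{Background: Sign sequences in $\CF$}\label{sec:signs}

A \textbf{ReLU network} of architecture $(n_0,\dots,n_m,1)$ is a composite
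\[
F=A_{m+1}\circ\relu\circ A_m\circ\dots\circ\relu\circ A_1
\]
with affine maps $A_k:\R^{n_{k-1}}\to\R^{n_k}$, where $n_{m+1}=1$. We number its hidden neurons $1,\dots,N$ so that \emph{later layers come first}. Let $h_j$ be the pre-activation of neuron $j$ as a function of the input.

The nonempty sets on which $(\operatorname{sign}h_j)_j$ is constant are the relative interiors of the cells of the \textbf{canonical polyhedral complex} $\CF$ \cite{GL,Masden}. Thus every cell $C$ has a \textbf{sign sequence} $s(C)\in\{-,0,+\}^N$, and $C\le D$ exactly when $s_j(C)\in\{0,s_j(D)\}$ for all $j$. The functions $F$, $h_j$ and $|h_j|$ are affine on cells. Put $Z(C)=\{j:s_j(C)=0\}$.

Everything is invariant under translation by the kernel of the linear part of $A_1$. We divide out this kernel and call the resulting input space $\R^n$. The homotopy types of the sublevel sets $F_{\le t}$ do not change, and now no cell contains a line.

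\begin{definition}[Simple Network]
A network is \textbf{simple} if $|Z(C)|=n-\dim C$ for every cell $C$, and if changing an entry $j\in Z(C)$ of $s(C)$ to either sign $\epsilon$ always gives the sign sequence of a cell. We denote that cell by $C^{j\epsilon}$.
\end{definition}

Generic, supertransversal networks are simple, and they have full measure in every architecture (\cite{Masden}; see \cite[Section 3.2]{BM}). We use genericity and supertransversality only through simplicity. The next lemma is the pairing of \cite[Lemma 8]{BM}, written in sign sequences and based at an arbitrary cell.

\begin{lemma}\label{lem:product}
Let $T$ be a cell of a simple network. For each $j\in Z(T)$ choose a set $P_j$ with $0\in P_j\subset\{-,0,+\}$, and let
\[
X=\{C\ge T: s_j(C)\in P_j\text{ for all }j\in Z(T)\}.
\]
If some $|P_j|=2$, then $X$ has a gradient without critical cells. Otherwise it has a gradient whose only critical cell is obtained from $T$ by putting $+$ in every position with $|P_j|=3$.
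\end{lemma}

\begin{proof}
If $|P_j|=2$, pair cells that differ only in position $j$. This is a gradient by Lemma \ref{lem:patch}, applied to the map that forgets this position. Otherwise take the first $j$ with $|P_j|=3$, if there is one. The cells with $s_j\in\{0,-\}$ form a downward closed set, which we pair in the same way. Continue with the next such position among the cells with $s_j=+$.
\end{proof}

\section{Relatively Perfect Gradients in the Presence of Flat Cells}\label{sec:main}

As in \cite{BM}, we divide the complex into lower stars and pair the cells in each. Our lower stars belong to whole components of flat cells. These components may be unbounded, so we first choose a complex that records the sublevel sets correctly.

\subsection{Discrete Morse theory with unbounded flat cells}

Simplicity is not assumed in this subsection.

\begin{definition}[$\CF^-$, Top Face, Level, cf.\ \cite{BM}]
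Let $\CF^-$ consist of the cells $C$ on which $F$ attains a maximum and does so along a bounded face. This face is the \textbf{top face} $\tp(C)$, and the maximum is the \textbf{level} of $C$. Write $X_\ell$ for the set of cells of level $\ell$.
\end{definition}

The nonempty sets $C\cap\{F\ge t\}$ share a recession cone. Hence $C\in\CF^-$ exactly when one, or equivalently each, of them is compact. By (P1), this means that $F$ strictly decreases along every unbounded edge of $C$. In particular, $\CF^-$ is a subcomplex. Its levels are the values of $F$ at vertices.

If no flat cell is unbounded, then $\CF^-$ consists of all cells on which $F$ is bounded above, which is the complex used in \cite{BM}. That paper adjoins a critical vertex $*$ at infinity, which we suppress. Unbounded flat cells have to be excluded: for $F(x)=\relu(x)$, the flat ray would cancel the only vertex.

Fix $a$ below all levels. Replacing each $C\in\CF^-$ by the polytope $C\cap\{F\ge a\}$ preserves face relations and incidence numbers, and all new faces lie in $F^{-1}(a)$. Forman's theorem and the Morse inequalities therefore apply to every locally closed subset of $\CF^-$.

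\begin{lemma}[Cf.\ {\cite[Section 5]{GLM}}]\label{lem:sublevel}
Let $\ell$ be a level, and let $t<\ell$ with no level in $(t,\ell)$. Then $H_*(F_{\le\ell},F_{\le t})\cong H_*(X_\ell)$. Given any gradient on $X_\ell$, the set $F_{\le\ell}$ is obtained from $F_{\le t}$, up to homotopy, by attaching an $i$-cell for each critical $i$-cell.
\end{lemma}

\begin{proof}
Take $a<t$. For $u>a$, let $Y_u$ be the union of $F_{\le a}$ and the cells of $\CF^-$ of level at most $u$. Then $Y_\ell$ is obtained from $Y_t$ by attaching the truncated cells of $X_\ell$. So it suffices to deformation retract $F_{\le u}$ onto $Y_u$.

Consider the other cells $C$ of $\CF$ in order of decreasing dimension. Put
\[
Q=C\cap F^{-1}[a,u],\qquad O=\relint C\cap F^{-1}(a,u],\qquad B=Q\setminus O.
\]
When $C$ is reached, $O$ is open in the space that remains. We need only deformation retract $Q$ onto $B$, and we may assume $O\ne\emptyset$.

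\textit{If $Q$ is bounded.} The function $F$ exceeds $u$ somewhere on $C$, since otherwise $C$ would be a cell of $\CF^-$ of level at most $u$. Thus $Q\cap F^{-1}(u)$ is a facet of $Q$. The set $O$ consists of the relative interiors of $Q$ and of this facet, so an elementary collapse removes it.

\textit{If $Q$ is unbounded.} Choose a nonzero recession direction $d$ of $Q$. Along it $F$ is constant. Since $C$ contains no line, $\tau(x)=\max\{\lambda:x-\lambda d\in C\}$ is finite and continuous on $C$. Moving $x$ linearly to $x-\tau(x)d$ retracts $Q$ onto $Q\cap\tau^{-1}(0)\subset B$. This motion preserves $B$, because $\relint C+\R_{\ge0}d\subset\relint C$. So the inclusion $B\subset Q$ is a homotopy equivalence. As $B$ is a union of faces of $Q$, it is a deformation retract.
\end{proof}

\begin{definition}[Relatively Perfect Gradient, cf.\ \cite{FLV,BM}]
A gradient on $\CF^-$ is \textbf{level-preserving} if paired cells have equal levels. It is \textbf{relatively perfect} if, in addition, its restriction to every $X_\ell$ is perfect.
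\end{definition}

By Lemma \ref{lem:patch}, a level-preserving gradient is the same as a choice of gradient on each $X_\ell$.

\begin{remark}\label{rem:levels}
The definitions in \cite{FLV,BM} mention only the numbers of critical cells, although the fields constructed there preserve levels. We require this property because it allows Lemma \ref{lem:sublevel} to be applied. The requirement makes our existence results stronger. It is used in parts (1) and (2) of Theorem \ref{thm:sharp}, but not in part (3).
\end{remark}

\subsection{Networks with flat cells}

Let $F$ be simple. Its flat cells, including all vertices, form a subcomplex. We call the connected components of this subcomplex \textbf{flat components}.

Suppose $T$ is flat and $j\in Z(T)$. Since $T$ is a facet of $T^{j\epsilon}$, the function $F-F(T)$ has a constant sign $\delta_j^\epsilon(T)\in\{-,0,+\}$ on $T^{j\epsilon}\setminus T$.

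\begin{definition}[Tangent, Normal, Slope, Ridge, Exit]
A neuron $j\in Z(T)$ is \textbf{tangent} at $T$ if at least one of $\delta_j^+(T),\delta_j^-(T)$ is zero, and \textbf{normal} otherwise. It is a \textbf{slope} if these two signs are $+$ and $-$, a \textbf{ridge} if both are $-$, and an \textbf{exit} if they are $0$ and $-$, in either order.
\end{definition}

\begin{lemma}\label{lem:types}
Let $M$ be a flat component.
\begin{enumerate}
\item All cells of $M$ have the same set $\nu$ of normal neurons, with the same signs $\delta_j^\pm$ for $j\in\nu$.
\item The maximal cells $T$ of $M$ are those with $Z(T)=\nu$.
\item The cells of $M$ that have an exit form a subcomplex $\partial_-M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E\le T$ in $M$. For $j\in Z(T)$, the relative interior of $E^{j\epsilon}$ lies in $T^{j\epsilon}\setminus T$, so $\delta_j^\epsilon(E)=\delta_j^\epsilon(T)$. This proves (3). If $j\in Z(E)\setminus Z(T)$ and $\epsilon=s_j(T)$, then $E^{j\epsilon}\le T$ is flat, so $j$ is tangent at $E$. Thus $E$ and $T$ have the same normal neurons, and (1) follows because $M$ is connected. Finally, a cell is a facet of a flat cell exactly when it has a tangent neuron, which gives (2).
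\end{proof}

\begin{definition}[Regular Component, Index, Core, Lower Star]
A flat component $M$ is \textbf{regular} if it has a slope. Otherwise its \textbf{index} $k(M)$ is its number of ridges. Put
\begin{align*}
\core(M)&=\{T\in M\setminus\partial_-M: T\text{ is bounded}\},\\
\lstar(M)&=\{C\in\CF^-:\tp(C)\in M\}.
\end{align*}
For $T\in M$, let $\widehat T$ be the cell obtained by putting $+$ in every ridge position.
\end{definition}

If $C\le D$ have the same level, then $\tp(C)\le\tp(D)$. So $X_\ell$ is the disjoint union of the lower stars of the flat components at level $\ell$, and there are no face relations between different ones. In particular,
\begin{equation}\label{eq:split}
H_*(X_\ell)=\bigoplus_{F(M)=\ell}H_*(\lstar(M)).
\end{equation}

We also need to compare orientations. For $I\subset Z(T)$, let $T^I$ be obtained by putting $+$ in the positions $I$. If $E$ is a facet of $T$ and $j\in Z(T)$, then (P3) gives
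\[
[T^{j+}:E^{j+}]=-[T^{j+}:T]\,[E^{j+}:E]\,[T:E].
\]
Applying this to the elements of $I$ in increasing order yields signs $\theta_I(T)=\pm1$, depending only on $I$ and $T$, such that
\begin{equation}\label{eq:orient}
[T^I:E^I]=(-1)^{|I|}\,\theta_I(T)\,\theta_I(E)\,[T:E].
\end{equation}

\begin{lemma}\label{lem:local}
Let $M$ be a flat component of a simple network.
\begin{enumerate}
\item If $M$ is regular, then $\lstar(M)$ has a gradient without critical cells.
\item If $M$ has index $k$, then $H_i(\lstar(M))\cong H_{i-k}(\core(M))$. Every gradient $V_M$ on $\core(M)$ induces a gradient on $\lstar(M)$ whose critical cells are the cells $\widehat T$ with $T$ critical for $V_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{The cells with a given top face.} Let $T\in M$ be bounded and let $C\ge T$. If $\tp(C)=T$, then $\delta_j^{s_j(C)}(T)=-$ for every $j\in Z(T)\setminus Z(C)$. Conversely, if these signs are all negative, then (P2) gives $F\le F(T)$ on $C$, with equality only on $C\cap\operatorname{aff}T=T$. The fiber $\tp^{-1}(T)$ is therefore the set in Lemma \ref{lem:product}, with
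\[
P_j=\{0\}\cup\{\epsilon:\delta_j^\epsilon(T)=-\}.
\]
Here $|P_j|=2$ exactly for slopes and exits, and $|P_j|=3$ exactly for ridges.

\textit{Pairing within fibers.} Apply Lemma \ref{lem:product} to each fiber. Since $\tp$ is order-preserving on $\lstar(M)$, these pairings form a gradient. If $M$ is regular, no cell is left over, which proves (1). Otherwise the unpaired cells form the set $U=\{\widehat T:T\in\core(M)\}$.

\textit{The set $U$ is upward closed in $\lstar(M)$.} Suppose $T\in\core(M)$ and $\widehat T\le C\in\lstar(M)$. Then $T'=\tp(C)$ contains $T$, so $T'\in\core(M)$ by Lemma \ref{lem:types}(3). Hence $s(C)$ differs from $s(T')$ only in ridge positions. These entries are all $+$, because $C\ge\widehat T$. So $C=\widehat{T'}$.

\textit{Passing to the core.} The complement of $U$ is downward closed and completely paired. It spans an acyclic subcomplex of the chain complex, so $H_*(\lstar(M))\cong H_*(U)$. The map $T\mapsto\widehat T$ is a poset isomorphism from $\core(M)$ to $U$ that raises dimension by $k$. By \eqref{eq:orient}, it identifies the two chain complexes up to signs. It also carries $V_M$ to a gradient on $U$, which Lemma \ref{lem:patch} combines with the pairing of the complement.
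\end{proof}

We can now assemble the lower stars.

\begin{theorem}\label{thm:main}
Let $F$ be a simple ReLU network, for instance a generic, supertransversal one. Let $M$ range over its nonregular flat components.
\begin{enumerate}
\item For every level $\ell$ and every $t<\ell$ with no level in $(t,\ell)$,
\[
H_i(F_{\le\ell},F_{\le t})\cong\bigoplus_{F(M)=\ell}H_{i-k(M)}(\core(M)).
\]
\item Any gradients $V_M$ on the cores induce a level-preserving gradient $V$ on $\CF^-$. It has one critical $(i+k(M))$-cell of level $F(M)$ for each critical $i$-cell of $V_M$, and no others. It is relatively perfect if every $V_M$ is perfect.
\item Suppose every $M$ has dimension at most two or consists of a single $3$-cell and its faces. Then $F$ has a relatively perfect gradient.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (1) and (2) follow from \eqref{eq:split} and Lemmas \ref{lem:patch}, \ref{lem:sublevel} and \ref{lem:local}. For (3), we construct a perfect gradient on each core. If $\dim M\le1$, Lemma \ref{lem:surface} applies directly.

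\textit{If $\dim M=2$.} By Lemma \ref{lem:types}, $|\nu|=n-2$. An edge $E$ of $M$ thus has exactly one tangent neuron $j$, and its proper cofaces in $M$ are among $T=E^{j+}$ and $T'=E^{j-}$. Give all $n$-cells the orientation of $\R^n$. The $n$-cells $T^\nu$ and $(T')^\nu$ then induce opposite orientations on their common facet $E^\nu$. By \eqref{eq:orient},
\[
\theta_\nu(T)[T:E]=-\theta_\nu(T')[T':E].
\]
After the $2$-cells of $M$ are reoriented by the signs $\theta_\nu$, Lemma \ref{lem:surface} applies to $\core(M)$.

\textit{If $M$ consists of a $3$-cell $P$ and its faces.} Lemma \ref{lem:surface} applies to any locally closed set of proper faces of $P$, with the boundary orientation. This settles the case $P\notin\core(M)$, and the case $\core(M)=\{P\}$ is trivial. In the remaining case $P$ is bounded, so the core is upward closed in $M$ and contains a facet $T$ of $P$. Pair $T$ with $P$. The set $\{T,P\}$ is upward closed and acyclic, so removing it does not change the homology. Apply Lemma \ref{lem:surface} to the rest.
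\end{proof}

When $M$ is a single vertex, it is its own core, and regularity and index have the meaning they have in \cite[Section 3.2]{BM}. So Theorem \ref{thm:main} contains \cite[Theorem 3]{BM}.

\begin{remark}\label{rem:general}
Apart from the simplicity of the complex, these proofs use only that $F$ is continuous and affine on cells. They apply to any other such function on $\CF$.
\end{remark}

Write $\Omega$ for the \textbf{dead set}, on which $h_j\le0$ for all neurons $j$ of the last hidden layer. Write $c_j$ for the output weights of these neurons.

\begin{lemma}[Cf.\ {\cite[Lemma 3.13]{GLM}}]\label{lem:shallow}
For almost every network with one hidden layer, $\Omega$ is empty or an $n$-cell, and it contains every flat cell of positive dimension.
\end{lemma}

\begin{proof}
By simplicity, a nonempty $\Omega$ is the $n$-cell with sign sequence $(-,\dots,-)$. We may assume that any $n$ of the $h_j$ have independent gradients. A cell $C$ of positive dimension has at most $n-1$ zeros, so every $h_j$ with $s_j(C)=+$ is nonconstant on it. If there is such a $j$, then flatness of $C$ is a nontrivial linear condition on the output weights.
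\end{proof}

\begin{corollary}\label{cor:low}
Every ReLU network with $n_0\le2$, simple or not, has a relatively perfect gradient. So does almost every network of architecture $(3,n_1,1)$.
\end{corollary}

\begin{proof}
For the first claim, apply Lemma \ref{lem:surface} to each $X_\ell$, using the orientation of the plane. The second follows from Lemma \ref{lem:shallow} and Theorem \ref{thm:main}(3).
\end{proof}

\subsection{Networks with random parameters}

To handle flat components of high dimension we break ties lexicographically, in the spirit of \cite{EM}. For a simple network $F$ and a small $\eta>0$, put
\[
\Phi=(F,|h_1|,\dots,|h_N|),\qquad G=F+\sum_{j=1}^N\eta^j|h_j|.
\]
Some first-layer $|h_j|$ is nonconstant on each edge. An edge \textbf{ascends} from a vertex $v$ if the first nonconstant coordinate of $\Phi$ increases as one leaves $v$ along it. Otherwise it \textbf{descends}. For small $\eta$, the function $G$ strictly increases along ascending edges and strictly decreases along descending ones. Call $v$ \textbf{lex-critical} if, for every $j\in Z(v)$, the edges $v^{j+}$ and $v^{j-}$ both ascend or both descend.

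\begin{lemma}\label{lem:lex}
Every simple network has a level-preserving gradient $V_{\mathrm{lex}}$ on $\CF^-$ whose critical cells in each $\lstar(M)$ correspond bijectively to the lex-critical vertices of $M$.
\end{lemma}

\begin{proof}
No $|h_j|$ can decrease along an unbounded edge. So $G$ strictly decreases along such an edge exactly when $F$ does, and the two functions define the same complex $\CF^-$. The flat components of $G$ are vertices, and the nonregular ones are the lex-critical vertices. Let $V_{\mathrm{lex}}$ be the gradient that Theorem \ref{thm:main} gives for $G$ (Remark \ref{rem:general}). For small $\eta$, the vertex maximizing $G$ on a cell $C\in\CF^-$ also maximizes $F$ there. Hence the lower star for $G$ of a vertex of $M$ lies in $\lstar(M)$.
\end{proof}

The next lemma removes a layer. Suppose $A_1$ is the identity, so that the first-layer pre-activations are the coordinates $x_j$. Decreasing a negative coordinate changes no sign, so all bounded cells lie in the nonnegative orthant. If a vertex $v$ has $v_j=0$, then only $|x_j|$ varies along $v^{j-}$. That edge ascends, and therefore
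\begin{equation}\label{eq:up}
v\text{ lex-critical and }v_j=0\quad\Longrightarrow\quad v^{j+}\text{ ascends.}
\end{equation}

\begin{lemma}\label{lem:peel}
Suppose $A_1$ is the identity and $A_2(x)=Wx+b$. Write $F=F'\circ y$, where $y=A_2\circ\relu$ and $F'$ is the remaining network on $\R^{n_2}$, whose first affine map is again the identity. Assume that $F$ and $F'$ are simple and that the columns $W_j$ positively span $\R^{n_2}$. If $V_{\mathrm{lex}}$ is relatively perfect for $F'$, then it is so for $F$.
\end{lemma}

\begin{proof}
By our numbering of the neurons, $\Phi$ begins with $\Phi'\circ y$. Let $v$ be a lex-critical vertex of $F$, with support $S$, and put $w=y(v)$. Exactly $|S|$ neurons of $F'$ vanish at $w$. So the cell $C'$ with $w\in\relint C'$ has a direction space $L$ of dimension $n_2-|S|$.

\textit{The point $w$ is a vertex.} If $d\in\R^S$ and $Wd\in L$, then moving $v$ slightly along $d$ changes no sign, so $d=0$. Counting dimensions gives $\R^{n_2}=L\oplus W\R^S$. Let $\operatorname{pr}$ be the projection to $L$.

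For $j\notin S$, the edge $v^{j+}$ has a direction $e_j+d$ with $d\in\R^S$. It is mapped into $C'$, so $W(e_j+d)=\operatorname{pr}W_j$. Let $\Lambda$ be the linear part of $\Phi'|_{C'}$. By \eqref{eq:up}, $\Lambda(\operatorname{pr}W_j)$ is lexicographically nonnegative. For $j\in S$ it is zero. The vectors $\operatorname{pr}W_j$ positively span $L$, so $\Lambda$ is lexicographically nonnegative on all of $L$ and must vanish. But $\Lambda$ is injective, because $\Phi'$ records the absolute values of all input coordinates. Hence $L=0$.

\textit{The vertex $w$ is lex-critical and determines $v$.} Now $W$ is invertible on $\R^S$. For $i\in Z(w)$, the map $y$ thus embeds $v^{i\epsilon}$ in $w^{i\epsilon}$. One of these edges ascends exactly when the other does, so $w$ is lex-critical. The set $\{x\ge0:Wx+b=w\}$ is a cell of $\CF$, and its edges at $v$ are the $v^{j+}$ with $j\notin S$. They all ascend, so $v$ is the unique minimizer of $G$ on this cell. It follows that, at every value $\ell$, the network $F$ has at most as many lex-critical vertices as $F'$.

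\textit{Comparing homology.} Write each vector $\pm e_i$ of $\R^{n_2}$ as a nonnegative combination of the columns of $W$. Extending linearly over orthants and translating by $b$ gives a continuous right inverse of $y$. So $H_*(F'_{\le\ell},F'_{\le t})$ is a direct summand of $H_*(F_{\le\ell},F_{\le t})$. Take $t$ just below $\ell$. By hypothesis and Lemma \ref{lem:sublevel}, the number of critical cells in $X_\ell$ is at most the total rank of $H_*(X_\ell)$. The Morse inequalities then force equality in every degree.
\end{proof}

Put
\[
\rho(a,b)=2^{-a-1}\binom ab\le\frac1{\sqrt{2\pi a}},\qquad
\omega(a,b)=2^{1-a}\sum_{i=0}^{b-1}\binom{a-1}{i}.
\]
Wendel's theorem \cite{Wendel} says that $a$ independent random vectors in $\R^b$ with centrally symmetric densities fail to span positively with probability $\omega(a,b)$. This is exponentially small in $a$ when $a\ge(2+\epsilon)b$.

\begin{theorem}\label{thm:random}
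Let the weights and biases of $F$ be independent, each with a density symmetric about zero. The probability that $V_{\mathrm{lex}}$ is not relatively perfect is at most
\begin{enumerate}
\item $\rho(n_1,n_0)$, if $m=1$;
\item $\displaystyle\rho(n_{m-1}+n_m,\,n_{m-1})+\sum_{k=1}^{m-2}\omega(n_k,n_{k+1})$, if $m\ge2$ and $n_1\le n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{A sufficient condition.} Suppose every bounded flat edge lies in $\Omega$. By (P1), a flat component with more than one vertex then has all its vertices in $\Omega$. If also $\Omega$ contains at most one lex-critical vertex, then every lower star has at most one critical cell. In that case $V_{\mathrm{lex}}$ is relatively perfect by \eqref{eq:split}.

\textit{One hidden layer.} If $n_1\le n_0$, there is almost surely only one vertex. So let $n=n_0<n_1=N$. Each set $Z$ of $n$ neurons determines a vertex $v$. The symmetries $h_i\mapsto-h_i$ for $i\notin Z$ show that $v\in\Omega$ with probability $2^{n-N}$.

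Condition on a first layer for which $v\in\Omega$. For $j\in Z$, the edge $v^{j-}$ is flat, so the first layer decides whether it ascends. The edge $v^{j+}$ ascends exactly when $c_j>0$. Thus $v$ is lex-critical with conditional probability $2^{-n}$. The expected number of lex-critical vertices in $\Omega$ is therefore $2^{-N}\binom Nn$. By Markov's inequality, there are two or more with probability at most $\rho(N,n)$. Lemma \ref{lem:shallow} completes this case.

\textit{Two hidden layers: flat edges.} Since $n_1\le n_0$, we may almost surely choose coordinates in which $n=n_1$ and $A_1$ is the identity. Write $A_2(x)=Wx+b$. Almost surely all square submatrices of $W$ are invertible.

Consider a bounded edge with support $S$ and second-layer zero set $I$. Then $|S|=|I|+1$, and the direction $d$ of the edge spans $\ker W_{I,S}$. Hence $W_{i,S}d\ne0$ for all $i\notin I$. If some second-layer neuron is positive on the edge, flatness is a nontrivial linear condition on the output weights. So almost surely every bounded flat edge lies in $\Omega$.

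\textit{Two hidden layers: an exceptional case.} Suppose the whole second layer vanishes at a lex-critical vertex $v$. For each second-layer neuron $i$, the first coordinate of $\Phi$ to vary along $v^{i-}$ is $|h_i|$. That edge ascends, which forces $c_i>0$.

Let $\Pi$ be the cell with signs $+$ in the first layer and $-$ in the second. Every vertex in $\Omega$ is a vertex of $\Pi$. At such a vertex, each vanishing neuron gives one edge in $\Pi$ and one outside it, and the latter now ascends. So a lex-critical vertex in $\Omega$ must be the unique minimizer of $G$ on $\Pi$, and the sufficient condition holds. It remains to count the vertices at which some second-layer neuron is nonzero.

\textit{Two hidden layers: the expected count.} Fix a set $Z$ of $n$ neurons that does not contain the whole second layer. Let $I$ be its second-layer part, and let $p$ be the first second-layer neuron outside $I$. Let $S$ be the set of first-layer neurons outside $Z$, so that $|S|=|I|$. The only possible vertex with zero set $Z$ is supported on $S$, with $v_S=-W_{I,S}^{-1}b_I$. For $v$ to be a lex-critical vertex in $\Omega$, the following $N=n_1+n_2$ conditions are necessary.
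\begin{enumerate}
\item[(a)] $v_j>0$ for each $j\in S$.
\item[(b)] $W_{i,S}v_S+b_i<0$ for each second-layer neuron $i\notin I$.
\item[(c)] $\gamma_j:=W_{pj}-W_{p,S}W_{I,S}^{-1}W_{I,j}<0$ for each first-layer neuron $j\notin S$.
\item[(d)] For each $i\in I$, the weight $c_i$ is positive exactly when the flat edge $v^{i-}$ ascends.
\end{enumerate}
To obtain (c), note that $\gamma_j$ is the derivative of $h_p$ along $v^{j+}$. It is nonzero, being a ratio of minors of $W$. So the first coordinate of $\Phi$ to vary on that edge is $|h_p|=-h_p$, and \eqref{eq:up} applies.

Each condition is reversed by a measure-preserving sign change that preserves all conditions before it. For (a) and (c), negate column $j$ of $W$. For (b), negate row $i$ of $W$ together with $b_i$. For (d), negate $c_i$. The conditions therefore hold simultaneously with probability at most $2^{-N}$. Summing over $Z$ and applying Markov's inequality bounds the failure probability by $\rho(n_1+n_2,n_1)$.

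\textit{Further layers.} For $k<m$, let $F^{[k]}$ be the network on $\R^{n_k}$ obtained by deleting the first $k-1$ layers and replacing $A_k$ by the identity. Simplicity is unaffected by an invertible affine change of input, so Fubini's theorem shows that each $F^{[k]}$ is almost surely simple. Also $F=F^{[1]}$ in suitable coordinates. The previous case applies to $F^{[m-1]}$. By Wendel's theorem, Lemma \ref{lem:peel} carries relative perfectness from $F^{[k+1]}$ to $F^{[k]}$ outside an event of probability $\omega(n_k,n_{k+1})$. A union bound finishes the proof.
\end{proof}

For the example in the introduction, Hoeffding's inequality gives $\rho(400,300)\le e^{-50}/2<10^{-22}$.

\subsection{Networks without relatively perfect gradients}

The following theorem, with $n_0=3$, shows that Theorem \ref{thm:main}(3) cannot be extended to all three-dimensional flat components. It also shows that the failure probability in Theorem \ref{thm:random}(1) can be positive.

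\begin{theorem}\label{thm:sharp}
In each of the following cases there is an architecture in which the stated property holds on a set of parameters of positive measure.
\begin{enumerate}
\item For $n_0\ge3$, $m\ge2$ and any $r\ge1$: at the lowest level $\ell$, every level-preserving gradient has at least $\rk H_1(X_\ell)+r$ critical edges.
\item For $n_0\ge5$ and $m=1$, with $n_1=n_0+11$: there is no relatively perfect gradient.
\item For $n_0\ge5$ and $m=2$: there is no relatively perfect gradient, even if pairs are not required to preserve levels.
\end{enumerate}
\end{theorem}

\begin{proof}
In all three constructions $n=n_0$.

\textit{Approximation step.} We use a standard ridge function argument (cf.\ \cite{Pinkus}). Let $\phi$ be smooth near a closed ball $B$, and let $\epsilon>0$. We claim that, for a nonempty open set of networks $g$ with one hidden layer, the supremum norm and Lipschitz constant of $g-\phi$ on $B$ are below $\epsilon$.

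Approximate $\phi$ in $C^1(B)$ by a polynomial, and write it as a finite sum $\sum_qp_q(a_q\cdot x)$ with each $p_q$ univariate. Replace each $p_q$ by its piecewise linear interpolant on a fine grid extending beyond $a_q\cdot B$. The interpolant is a constant plus a combination of the functions $\relu(t-t_i)$, where the $t_i$ are the grid points. This gives one such $g$.

Under a small change of parameters, the hyperplanes belonging to each $q$ remain disjoint and in the same order within $B$. The gradient of their contribution at $x$ is then close to $a_q$ times the slope of the interpolant on a grid interval near $a_q\cdot x$. So the estimates persist, and the claim follows.

\textit{Part (1).} The exterior of a trefoil knot in $S^3$ embeds in $\R^3$. It has first Betti number one and noncyclic fundamental group. Take its product with an $(n-3)$-ball and round the corners. Let $K\subset\R^n$ be a union of $r$ disjoint copies. Write $K=\{\phi\le0\}$, with $\phi$ smooth and $0$ a regular value, and choose $B$ with $K$ in its interior.

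Take $g$ as above with $\epsilon$ small. Within $B$, it has the sign of $\phi$ outside a collar of $\partial K$. It is strictly increasing along the gradient lines of $\phi$ that cross the collar. Hence $\{g\le0\}\cap B$ lies in the interior of $B$ and is homeomorphic to $K$.

Use $g$ as the single pre-activation of a second layer. Give all later layers width one and positive parameters. Then $F$ is an increasing affine function of $\relu(g)$, and these networks form an open set. At the lowest level, $X_\ell$ is the complex of bounded cells in $\{g\le0\}$. It has $r$ components homotopy equivalent to the trefoil exterior. A gradient with at most one critical edge on such a component would make its fundamental group cyclic. So each of them carries at least one more critical edge than its first Betti number. The Morse inequalities on the other components complete the proof.

\textit{Part (2).} We use a truncation construction from toric topology \cite{BoM,WL}. Let $R$ be the six-vertex triangulation of $\R P^2$. Its minimal nonfaces are ten triangles. Label six facets of an $n$-simplex by the vertices of $R$, and successively truncate the ten codimension-three faces that correspond to these triangles. Among the old facets, a truncation destroys exactly those intersections that involve all three facets of the triangle. We obtain a simple polytope $P$ with $n+11$ facets, in which a set of labeled facets meets exactly when it is a face of $R$.

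Write $P=\{h_j\le0\text{ for all }j\}$, with one inequality per facet. Let $F=\sum_jc_j\relu(h_j)$, with $c_j>0$ on the six labeled facets and $c_j<0$ on the others. These signs and the combinatorial type of $P$ persist on an open set of parameters. Consider any simple network in this set.

At each face $T$ of $P$ and each $j\in Z(T)$, we have $\delta_j^-=0$ and $\delta_j^+=\operatorname{sign}c_j$. So $P$ and its faces form a flat component $M$ of index zero. Its core consists of the faces $T$ for which $Z(T)$ is a face of $R$, possibly empty. By polarity, the chain complex of the core is the augmented cochain complex of $R$. Thus
\[
H_{n-3}(\core(M))\cong\widetilde H^2(R;\Z)=\Z/2.
\]
By Lemma \ref{lem:local} and \eqref{eq:split}, $H_*(X_\ell)$ has torsion at the level of $P$. So $X_\ell$ has no perfect gradient.

\textit{Part (3).} Embed $Y=\R P^2$ smoothly in the hyperplane $x_n=1$, which has dimension at least four. Let $U$ be a closed tubular neighborhood of $Y$ in that hyperplane. The approximation step, applied in the hyperplane, gives a function $g_0(x)=\sum_j\alpha_j\relu(a_j\cdot x)$ that is positive on $Y$ and negative on $\partial U$. We may assume that there are at least $n$ vectors $a_j$ and that any $n$ of them are independent.

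A network close to $-\relu(g_0-1)$ has the form $F=\ell-c\,\relu(g)$, with $c>0$ and $|g(x)-g_0(x)+1|\le\epsilon(1+|x|)$ for a small $\epsilon$. Each vertex of $\CF$ either satisfies $g=0$ or is an intersection of $n$ first-layer hyperplanes. Points of the second kind are near the origin, where $g<0$. So $\ell$ is the only level, and every gradient on $\CF^-$ preserves levels.

The function $g$ is negative on the cone $\R_{\ge0}\partial U$, and $g\ge1$ on $\lambda Y$ for large $\lambda$. The part of $\{g\ge1\}$ inside $\R_{\ge0}U$ is therefore open and closed in $\{g\ge1\}$, and it retracts onto $\lambda Y$. By Lemma \ref{lem:sublevel},
\[
H_2(X_\ell)\cong H_2(\R^n,F_{\le\ell-c})\cong H_1(\{g\ge1\}).
\]
This group has a summand $\Z/2$, so there is no perfect gradient.
\end{proof}

\section{Computational considerations}\label{sec:comp}

Most pairs in Theorem \ref{thm:main} can be found without constructing all of $\CF$. Given the sign sequence of a cell $C$, linear programming decides whether $C\in\CF^-$ and finds $T=\tp(C)$. The signs $\delta_j^\pm(T)$ can be read at any vertex of $T$, by the proof of Lemma \ref{lem:types}. They require at most $2n$ directional derivatives, for which formulas are given in \cite[Section 5]{BM}. Lemma \ref{lem:product} then names the partner of $C$, unless $C=\widehat T$ for a cell $T$ in the core of a nonregular component.

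Only the cores require a global computation. Under the hypothesis of Theorem \ref{thm:main}(3), this consists of two spanning forests, which take time linear in the size of the core once its incidences are listed. The field $V_{\mathrm{lex}}$ needs no global step. One maximizes $\Phi$ lexicographically on $C$ and examines the $2n$ edges at the resulting vertex, so no numerical value of $\eta$ has to be chosen.

\section{Conclusion}\label{sec:conc}

For almost every ReLU network, the lower star of a flat component either cancels completely or reduces to a shifted copy of its core. This yields relatively perfect gradients when the flat cells have dimension at most two, and knotting obstructs them from dimension three onward. Random networks that are shallow, or that narrow quickly, have such gradients with high probability even when their flat cells are high-dimensional.

We have not decided whether almost every network of architecture $(4,n_1,1)$ has a relatively perfect gradient. The construction in Theorem \ref{thm:sharp}(2) is unavailable there, because subcomplexes of the $3$-sphere have torsion-free homology. We also leave open the probability of relative perfectness for deep architectures not covered by Theorem \ref{thm:random}.

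\begin{thebibliography}{99}

\bibitem{BoM} F.~Bosio and L.~Meersseman. Real quadrics in $\mathbb C^n$, complex manifolds and convex polytopes. \emph{Acta Math.} 197 (2006).

\bibitem{Bott} R.~Bott. Nondegenerate critical manifolds. \emph{Ann. of Math.} 60 (1954).

\bibitem{BM} R.~Brooks and M.~Masden. Combinatorial regularity for relatively perfect discrete Morse gradient vector fields of ReLU neural networks. arXiv:2412.18005.

\bibitem{EM} H.~Edelsbrunner and E.~P.~M\"ucke. Simulation of simplicity. \emph{ACM Trans. Graph.} 9 (1990).

\bibitem{EG} E.~Ergen and M.~Grillo. Topological expressivity of ReLU neural networks. arXiv:2310.11130.

\bibitem{Forman} R.~Forman. Morse theory for cell complexes. \emph{Adv. Math.} 134 (1998).

\bibitem{FLV} U.~Fugacci, C.~Landi and H.~Varl\i. Critical sets of PL and discrete Morse theory: a correspondence. arXiv:2001.04767.

\bibitem{GL} J.~E.~Grigsby and K.~Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. arXiv:2008.09052.

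\bibitem{GLM} J.~E.~Grigsby, K.~Lindsey and M.~Masden. Local and global topological complexity measures of ReLU neural network functions. arXiv:2204.06062.

\bibitem{Kozlov} D.~Kozlov. \emph{Combinatorial Algebraic Topology}. Springer, 2008.

\bibitem{LLT} T.~Lewiner, H.~Lopes and G.~Tavares. Optimal discrete Morse functions for 2-manifolds. \emph{Comput. Geom.} 26 (2003).

\bibitem{Masden} M.~Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696.

\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.} 8 (1999).

\bibitem{WL} G.~Wang and X.~Li. A moment-angle manifold whose cohomology is not torsion free. arXiv:1705.05531.

\bibitem{Wendel} J.~G.~Wendel. A problem in geometric probability. \emph{Math. Scand.} 11 (1962).

\end{thebibliography}

\end{document}
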